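\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\flipalg}{\textsf{Flip Algorithm}}
\newcommand{\erasealg}{\textsf{Erasure Algorithm}}

\begin{document}

\title{LP decoding of expander codes: when bit flipping does better}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viderman (IPL, 2013) showed that LP decoding corrects a constant fraction of errors in a $(c,\epsilon,\delta)$-expander code when $\epsilon>\frac23$ and $\epsilon c$ is an integer. We ask whether less expansion suffices if the code is known to be easy to decode and the LP may use any parity check matrix.

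For every $\epsilon<\frac12$ we construct regular expander codes, with constant degrees and rate arbitrarily close to $1$, on which bit flipping corrects $\Omega(n)$ errors while LP decoding fails on $O(\log q)$ errors for \emph{every} parity check matrix with rows of weight at most $q$. This means $O(1)$ errors for bounded row weight, and $O(\log n)$ errors with all redundant checks included. The logarithm is optimal for LDPC codes of linear distance.

If a constant number of checks may have unbounded degree, we obtain a separation for every $\epsilon<\frac23$, with LP decoding failing on $O(1)$ errors for every parity check matrix.
\end{abstract}

\section{Introduction}
Low density parity check (LDPC) codes can be decoded by simple combinatorial rules and by linear programming (LP). The first approach is faster, and the second is often expected to be stronger. In this paper we compare the two in the \emph{adversarial noise model}, where a decoder has to correct every error pattern up to a given weight.

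The standard guarantees in this model come from expansion. In a $(c,\epsilon,\delta)$-expander code each bit lies in $c$ checks, and any $s\le\delta n$ bits touch at least $\epsilon cs$ checks (Definition~\ref{def:expander}). Sipser and Spielman \cite{SS96} proved that their \flipalg{} corrects a constant fraction of errors when $\epsilon>3/4$. Feldman et al.\ \cite{FMSSW07} proved this for the LP decoder of \cite{FWK05} when $\epsilon>\frac23+\frac1{3c}$, and Viderman \cite{VidLP} reduced the requirement to $\epsilon>\frac23$. In \cite{VidLin} he gave a combinatorial decoder, which erases suspicious bits and then recovers them, for regular codes with $\epsilon>\frac23-\frac1{6c}$. Chen et al.\ \cite{CCLO23} later increased the radius of combinatorial decoding for $\epsilon>3/4$.

It is remarked in \cite{VidLP} that, in spite of these bounds, LP decoding appears to be far stronger than the erasure-based decoder, and so is a natural candidate for weaker expansion. The obstruction recalled there is a code with $\epsilon=1/2$ and distance $2$. That code defeats every decoder, so it reveals nothing about LP decoding in particular. One could hope to lower the expansion requirement by excluding such codes, or by giving the LP redundant checks, as proposed in \cite{FWK05}.

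The earlier negative results that we know of leave this possibility open. The closest is due to Zumbr\"agel, Skachek and Flanagan \cite{ZSF12}. They showed that LP decoding of a code with dual distance $d^\perp$ fails on $\lceil n/d^\perp\rceil$ errors for every parity check matrix. This is a constant for random linear codes, but it is linear in $n$ for LDPC codes. The bounds of Vontobel and Koetter \cite{VK06}, and those of Ghazi and Lee \cite{GL14} for LP and SDP hierarchies, are also linear in $n$ when the degrees are constant. Bazzi and Audah \cite{BA15} showed that redundant checks do not raise the threshold for random errors, under conditions which imply that the LP already corrects a constant fraction of errors. For \emph{quantum} expander codes, Gu and Soleimanifar \cite{GS25} found errors of constant weight that defeat the LP decoder.

We show that the two measures do not suffice, even together. For every $\epsilon<1/2$ there are regular expander codes on which the \flipalg{} corrects $\Omega(n)$ errors, while no parity check matrix lets LP decoding correct more than $O(\log n)$. The decoder of \cite{VidLin}, run with a majority threshold, also corrects $\Omega(n)$ errors on these codes. If check degrees are unrestricted, as they are in the definition of expander codes in \cite{VidLP}, a shorter construction gives a separation for every $\epsilon<2/3$.

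\section{Preliminaries}\label{sec:prelim}
All codes are binary and linear. We identify a vector in $\F_2^n$ with its support. We write $\Delta(C)$ for the minimum distance of $C$, $C^\perp$ for its dual, and $\Delta(v,C)$ for the Hamming distance from $v$ to $C$. For a real vector $x$ let $x(S)=\sum_{i\in S}x_i$.

A \emph{Tanner graph} of $C\subseteq\F_2^n$ is a simple bipartite graph $G=(L,R,E)$ with \emph{bits} $L=[n]$ and \emph{checks} $R$, such that the neighborhoods $N(j)$, $j\in R$, span $C^\perp$. Thus Tanner graphs correspond to parity check matrices. The graph is \emph{$(c,d)$-regular} if all bits have degree $c$ and all checks have degree $d$. For $J\subseteq R$ let $\partial J=\sum_{j\in J}N(j)\in C^\perp$.

A coordinate of $C$ is \emph{live} if some codeword is nonzero on it. The unit vectors of the other coordinates belong to $C^\perp$. This has two consequences that we use repeatedly. Every vector in $v+C^\perp$ contains at least $\Delta(v,C^\perp)$ live coordinates, and no word of $C^\perp$ contains exactly one.

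\begin{definition}[Expander codes]\label{def:expander}
A Tanner graph is a \emph{$(c,\epsilon,\delta)$-expander} if all bits have degree $c$ and $|N(S)|\ge\epsilon c|S|$ whenever $S\subseteq[n]$ and $|S|\le\delta n$. A code with such a graph is a \emph{$(c,\epsilon,\delta)$-expander code}.
\end{definition}

We consider three decoders. In the first two, all bits have degree $c$, and the choice among eligible bits is arbitrary.
\begin{itemize}
\item The \flipalg{} \cite{SS96} flips a bit that has more than $c/2$ unsatisfied checks, for as long as one exists.
\item The \erasealg{} \cite{VidLin} grows a set $X$ of bits, initially empty. A check is \emph{marked} if the input violates it or it lies in $N(X)$. While some bit outside $X$ has more than $c/2$ marked checks, one such bit is added to $X$. The bits of $X$ are then erased, and are recovered one at a time from checks that contain a single erased bit. (In \cite{VidLin} the threshold depends on $\epsilon$. We always use this \emph{majority threshold}.)
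\item \emph{LP decoding} on $G$ \cite{FWK05} minimizes the $\ell_1$ distance to the input over the polytope $\bigcap_{j\in R}\mathrm{conv}\{v\in\{0,1\}^n: |v\cap N(j)|\text{ is even}\}$. It succeeds if the transmitted codeword is the unique optimum.
\end{itemize}

\section{Main Result}\label{sec:main}
Our point of departure is the following guarantee.

\begin{theorem}[\cite{VidLP}]\label{thm:vid}
Let $\epsilon>\frac23$ with $\epsilon c$ an integer. On a $(c,\epsilon,\delta)$-expander, LP decoding corrects any $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors.
\end{theorem}

Below expansion $1/2$, not even a polynomial number of errors can be guaranteed for codes that bit flipping decodes well.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $0<\epsilon<\frac12$ there is an integer $c$ such that the following holds for every sufficiently large $d$. There are $\alpha,\delta>0$ and, for infinitely many $n$, a code $C\subseteq\F_2^n$ with a $(c,d)$-regular Tanner graph $G$ such that:
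\begin{enumerate}
\item $G$ is a $(c,\epsilon,\delta)$-expander, $\Delta(C)>\delta n$, and $C$ has rate at least $1-c/d$.
\item On $G$, the \flipalg{} and the \erasealg{} with majority threshold correct any $\alpha n$ errors in linear time.
\item For every $d\le q\le n$ there is a set of $O(\log q)$ errors on which LP decoding fails for every Tanner graph of $C$ with check degrees at most $q$. The hidden constant depends only on $\epsilon$ and $d$.
\end{enumerate}
\end{theorem}

LP decoding also fails on every superset of a failing set (see Theorem~\ref{thm:cone}). So on a binary symmetric channel with any fixed positive noise, its block error probability stays bounded away from zero for all bounded-degree Tanner graphs of these codes.

The logarithm in the third item cannot be replaced by a more slowly growing function, for these or any other LDPC codes of linear distance.

\begin{proposition}\label{prop:log}
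Suppose that $C$ has a Tanner graph with bit degrees at most $c$ and check degrees at most $d$, where $c,d\ge2$. For every $q\ge d$, it has a Tanner graph with check degrees at most $q$ on which LP decoding corrects any $\lfloor\frac12\log_{cd}\min\{q,\Delta(C)\}\rfloor$ errors.
\end{proposition}

With a few checks of large degree, the separation extends up to the constant in Theorem~\ref{thm:vid}.

\begin{theorem}\label{thm:heavy}
For all $0<\epsilon<\frac23$ and $\rho_0<1$ there are constants $c,m,\alpha,\delta>0$ and, for infinitely many $n$, a code $C\subseteq\F_2^n$ of rate at least $\rho_0$ with the following properties. It has a Tanner graph $G$ that is a $(c,\epsilon,\delta)$-expander and in which all but $O(1)$ checks have degree $O(1)$. On $G$, the \flipalg{} and the \erasealg{} with majority threshold correct any $\alpha n$ errors. There is a set of $m$ errors on which LP decoding fails for every Tanner graph of $C$.
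\end{theorem}

We make no claim about bounded check degrees with $\frac12\le\epsilon\le\frac23$. We also make none about relaxations that add new variables or constrain several checks jointly.

Section~\ref{sec:known} collects the known results that we use. We prove Theorem~\ref{thm:main} in Section~\ref{sec:proofmain}, Proposition~\ref{prop:log} in Section~\ref{sec:prooflog} and Theorem~\ref{thm:heavy} in Section~\ref{sec:proofheavy}.

\section{Known results on pseudocodewords and expanders}\label{sec:known}
The feasible weights of \cite{FMSSW07,VidLP} certify that LP decoding succeeds. We need the primal objects, which certify that it fails.

\begin{definition}[Pseudocodewords]
A vector $x\in\mathbb{R}_{\ge0}^n$ is \emph{balanced} on $h\subseteq[n]$ if $2x_i\le x(h)$ for all $i\in h$. It is a \emph{pseudocodeword} of $G$ if it is balanced on $N(j)$ for every check $j$.
\end{definition}

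\begin{theorem}[{\cite{FWK05,VK05}; see also \cite[Section II]{ZSF12}}]\label{thm:cone}
LP decoding on $G$ corrects the error set $U$ if and only if every nonzero pseudocodeword $x$ of $G$ satisfies $x(U)<x([n]\setminus U)$.
\end{theorem}

Nothing else about LP decoding is needed. We also use two standard facts about random regular graphs.

\begin{fact}[{\cite{BM01}, \cite[Chapter 8]{RU08}}]\label{fact:lossless}
For all integers $d\ge c_0\ge5$ there is $\delta_0>0$ such that, for every sufficiently large multiple $\nu$ of $d$, some $(c_0,d)$-regular graph on $\nu$ bits is a $(c_0,1-2/c_0,\delta_0)$-expander.
\end{fact}

\begin{fact}[\cite{Fri08}]\label{fact:spectral}
For every $g\ge3$ and every sufficiently large even $\nu$, there is a simple $g$-regular graph on $\nu$ vertices all of whose adjacency eigenvalues, except the first, have absolute value at most $3\sqrt g$.
\end{fact}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
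Our codes consist of a very good expander code, the \emph{base}, and further bits, the \emph{head}. The head is a cascade of levels of geometrically growing size, as in Spielman's codes \cite{Spi96}. The pseudocodeword decays from level to level, like the canonical completion of \cite{VK05}. The difficulty is to make it decay faster than the levels grow, while it stays balanced on dual words and no bit-flipping trap is created.

We first isolate what the combinatorial decoders need.

\begin{definition}[Layered graphs]\label{def:layered}
Let $G$ be a Tanner graph whose bits all have degree $c$ and are partitioned into a head $H$ and a base $B$. Some checks, containing base bits only, are designated as \emph{base checks}. We say that $G$ is \emph{$(\epsilon,\delta)$-layered} if the following hold for some $c_0$ with $c_0-4>c/2$ and $c_0-2\ge\epsilon c>0$.
\begin{enumerate}
\item[(L1)] Each base bit lies in exactly $c_0$ base checks. Each $S\subseteq B$ with $|S|\le\delta n$ touches at least $(c_0-2)|S|$ base checks.
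\item[(L2)] $H$ can be ordered so that each of its bits is the first head bit of at least $\epsilon c$ checks.
\item[(L3)] Each nonempty $S\subseteq H$ contains a bit with more than $c/2$ checks that meet $S$ an odd number of times.
\end{enumerate}
\end{definition}

The next proposition adapts the analyses of \cite{SS96,VidLin}.

\begin{proposition}\label{prop:layered}
Let $G$ be $(\epsilon,\delta)$-layered, with $\delta n\ge2$. Then $G$ is a $(c,\epsilon,\delta)$-expander and its code has distance greater than $\delta n$. The \flipalg{} and the \erasealg{} correct every error set $U$ with $|U|\le\delta n/(2c)$.
\end{proposition}
\begin{proof}
Call $S\subseteq[n]$ \emph{light} if $|S\cap B|\le\delta n$. By (L1) and (L2), a light set has at least $\epsilon c|S\cap H|+(c_0-2)|S\cap B|\ge\epsilon c|S|$ neighbors. Counting edges shows that at least $(c_0-4)|S\cap B|$ base checks meet it exactly once. Hence, for every nonempty light $S$,
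\begin{enumerate}
\item[(a)] some bit of $S$ has more than $c/2$ checks that meet $S$ an odd number of times, and
\item[(b)] some check meets $S$ exactly once.
\end{enumerate}
Indeed, if $S$ meets $B$, both statements follow from $c_0-4>c/2$. Otherwise (a) is (L3), and (b) follows by applying (L2) to the last bit of $S$. Statement (b) gives the distance bound.

In the \flipalg{}, the number of unsatisfied checks starts at no more than $c|U|\le\delta n/2$ and decreases with each flip. If the current error set $S$ is light, this number is at least $|S\cap B|$, so $S$ is still light after the next flip. By (a), the algorithm stops only when $S=\emptyset$.

In the \erasealg{}, adding a base bit marks fewer than $c/2$ new checks, and adding a head bit marks no base check. So while $X$ is light,
\[(c_0-2)|X\cap B|\le c|U|+\tfrac c2|X\cap B|,\]
which gives $|X\cap B|\le\delta n/4$. Thus $X$ remains light throughout. Let $S=U\setminus X$ for the final $X$. A check that meets $S$ an odd number of times either meets $X$ or is violated by the input, so it is marked. By (a), $S$ is empty. By (b), all erased bits are then recovered.
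\end{proof}

The levels of the head are built from copies of one finite gadget.

\begin{proposition}[The gadget]\label{prop:gadget}
For every $0<\epsilon<\frac12$ there are an odd $r\ge11$, positive integers $k,\ell,m$, and a bipartite graph with $m$ checks and $k+2$ bits, namely two \emph{ports} and $k$ \emph{inner bits}. Each check $j$ has an integer \emph{price} $1\le z_j\le\ell$, and the following hold with $c=2r+1$.
\begin{enumerate}
\item[(G1)] Ports have degree $r+1$, and no check contains both. Inner bits have degree $c$, and each is the only bit of at least $\epsilon c$ checks.
\item[(G2)] Each nonempty set $S$ of bits contains a bit with more than $c/2$ checks that meet $S$ an odd number of times.
\item[(G3)] If $J$ is a set of checks and $\partial J$ contains a port, then $z(J)$ plus the number of inner bits in $\partial J$ is at least $\ell$.
\item[(G4)] The total price $Z=\sum_jz_j$ satisfies $2\ell\le Z<2r\ell$.
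\end{enumerate}
\end{proposition}
\begin{proof}
Fix an integer $t\ge2$ with $\frac{t-1}{2(t+1)}>\epsilon$. Let $k$ be a large even square; the asymptotic notation in this proof refers to $k\to\infty$. Put
\[K=k^2,\qquad r=(t+1)K-1,\qquad \ell=\lfloor k/2-k^{7/8}\rfloor .\]
Note that $c/2<(t+1)K$.

Take three groups $Q_0,Q_1,Q_2$ of \emph{long} checks, of sizes $6K$, $tK$ and $tK$. Each long check $j$ contains an independent, uniformly random set $v_j$ of inner bits. The checks of $Q_1$ also contain the first port, and those of $Q_2$ the second. With probability $1-o(1)$:
\begin{enumerate}
\item[(i)] For each nonempty set $A$ of inner bits and each $p$, the number of $j\in Q_p$ with $|v_j\cap A|$ odd is within $k^{7/4}$ of $|Q_p|/2$. That is, each group is a small-bias set \cite{NN93}.
\item[(ii)] For each nonempty set of at most $\sqrt k$ long checks, the sum of their vectors $v_j$ has weight at least $\ell$.
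\end{enumerate}
Indeed, by Hoeffding's inequality (i) fails with probability at most $2^ke^{-\Omega(k^{3/2})}$, and (ii) fails with probability at most $e^{O(\sqrt k\log k)}e^{-2k^{3/4}}$. Fix a choice satisfying both.

By (i), each inner bit lies in $(t+3+o(1))K$ long checks. Raise its degree to $c$ with $(t-1+o(1))K$ \emph{short} checks that contain this bit alone. Give each port $K$ short checks as well. Then (G1) holds.

For (G2), let $A$ be the set of inner bits in $S$. There are three cases.
\begin{enumerate}
\item If $A=\emptyset$, then all $r+1$ checks of a port in $S$ meet $S$ exactly once.
\item If $A=\{a\}$, then the short checks of $a$ and its checks in $Q_0$ meet $S$ exactly once. There are $(t+2+o(1))K>c/2$ of them.
\item If $|A|\ge2$, pick $a\in A$ and apply (i) to $\{a\}$, $A\setminus\{a\}$ and $A$. It follows that the pair $(|v_j\cap\{a\}|,|v_j\cap A|)$ modulo $2$ takes each of its four values $|Q_p|/4+o(K)$ times on $Q_p$. So, whichever ports are in $S$, half of the long checks of $a$, up to $o(K)$, meet $S$ an odd number of times. Together with its short checks this gives $(t-1+\frac{t+3}2+o(1))K>c/2$ checks.
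\end{enumerate}

Give price $1$ to the short checks of inner bits, price $\ell$ to the short checks of ports, and price $\sqrt k$ to the long checks. Suppose that $\partial J$ contains a port. If $J$ includes a short check of a port or more than $\sqrt k$ long checks, then $z(J)\ge\ell$. Otherwise $J$ includes between $1$ and $\sqrt k$ long checks, and by (ii) their sum contains at least $\ell$ inner bits. Each of these bits lies in $\partial J$ or has a short check in $J$. This proves (G3). Finally,
\[Z=(t-1+o(1))kK+2K\ell+(2t+6)K\sqrt k=(t+o(1))k^3,\]
whereas $2r\ell=(t+1+o(1))k^3$. This proves (G4).
\end{proof}

The group $Q_0$ is what separates the decoders. It supplies the majority in the second case above, yet it contributes almost nothing to $Z$. In the pseudocodeword, the total weight of a level will be able to shrink by a factor close to $Z/(2r\ell)<1$.

Two more lemmas connect each level to the next one and the last level to the base. Their proofs are deferred to Section~\ref{sec:lemmas}. We say that a set $J$ \emph{hits} a pair of sets $(A_1,A_2)$ if $|J\cap A_1|$ or $|J\cap A_2|$ is odd.

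\begin{lemma}\label{lem:link}
For every odd $r$ and $0<\eta<1$ there are a positive integer $\lambda$ and $0<\zeta\le\frac14$ with the following property. For every sufficiently large even $\nu$ there is a list of $\lambda\nu$ pairs of disjoint $r$-subsets of $[\nu]$ such that each element occurs in exactly $2r\lambda$ pairs, and each $J\subseteq[\nu]$ hits at least $(1-\eta)2r\lambda\min\{|J|,\zeta\nu\}$ pairs.
\end{lemma}

\begin{lemma}\label{lem:attach}
For every $0<\sigma<1$ and $D\ge1$ there is an integer $b$ such that the following holds for all sufficiently large even $M$. Let $C_0\subseteq\F_2^M$ have dimension at least $M/2$, and let $Y$ be a set of size $M$ split into two equal halves. Then there are bijections $\pi_1,\dots,\pi_b:Y\to[M]$ such that
\[\sum_{p=1}^b\Delta(\pi_p(J),C_0^\perp)\ge D|J|\]
for every $J\subseteq Y$ that omits at least a $\sigma$ fraction of each half.
\end{lemma}

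\paragraph{The code.}
Fix the gadget for $\epsilon$, and fix $\eta>0$ with $Z<(1-\eta)2r\ell$. Take $\lambda,\zeta$ from Lemma~\ref{lem:link}, and take $b$ from Lemma~\ref{lem:attach} with $\sigma=1/(2m)$ and $D=2\ell$. Put
\[\Lambda=Z\lambda,\qquad\Gamma=(1-\eta)2r\ell\lambda,\qquad\text{so that}\quad 2\ell\le\Lambda<\Gamma .\]
Let $d$ be any integer greater than $2c+k+1+2r\ell\lambda+b$. Let $n_0$ be a sufficiently large constant multiple of $2d$, and put $n_s=\Lambda^sn_0$ for all $s\ge0$. For large $T$ we build $G$ in four steps.
\begin{enumerate}
\item For $0\le s\le T$, \emph{level} $s$ consists of $n_s$ disjoint copies of the gadget, with their bits, checks and prices. These bits form the head. Each port of level $0$ also gets $r$ extra checks, which contain that port alone and belong to no level.
\item For each $s<T$ and each check $j$ of the gadget, identify the copies of $j$ in level $s$ with $[n_s]$, and take $z_j$ copies of the list from Lemma~\ref{lem:link}. In total this gives $Z\lambda n_s=n_{s+1}$ pairs, which we match with the gadgets of level $s+1$. If a gadget is matched with $(A_1,A_2)$, add its first port to the checks in $A_1$ and its second port to those in $A_2$.
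\item Let $M=mn_T$, and let $C_0$ be the code of a $(c-1,d)$-regular graph on $M$ bits from Fact~\ref{fact:lossless}. Its dimension is at least $M/2$. Apply Lemma~\ref{lem:attach} to the checks of level $T$, where each half consists of the checks of $n_T/2$ gadgets. Take $b$ disjoint copies of the graph of $C_0$. For each $p$ and each check $j$ of level $T$, add bit $\pi_p(j)$ of the $p$th copy to $j$.
\item Every check created in Step 1 still has degree less than $d$. The total deficiency $M'$ is a multiple of $n_0$, and $M\le M'=O(M)$. Take one more $(c-1,d)$-regular graph from Fact~\ref{fact:lossless}, on $M'$ bits. Add each of its bits to one check from Step 1, so that all these checks reach degree $d$.
\end{enumerate}
The graphs taken in Steps 3 and 4 provide the base bits and the base checks. The resulting graph $G$ is $(c,d)$-regular and has $n=\Theta(n_T)$ bits. Let $C$ be its code.

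\begin{proposition}\label{prop:pseudo}
Let $q\ge2$ and $1\le s_0\le T$. Let $\xi_{s_0-1},\dots,\xi_T$ be positive numbers with $\xi_{s_0}=1$ and $\Lambda\le\xi_s/\xi_{s+1}\le\Gamma$ for $s<T$. Assume that each index $s$ satisfies $\zeta n_s>q$ or $\zeta n_s\xi_s\ge2\ell$. Define $x$ as follows.
\begin{itemize}
\item In level $s\ge s_0$, inner bits have value $\xi_s$ and ports have value $\ell\xi_s$.
\item In each of the $b$ copies of $C_0$, the live coordinates of $C_0$ have value $\xi_T/2$.
\item All other bits have value $0$.
\end{itemize}
Then $x$ is balanced on every $h\in C^\perp$ with $|h|\le q$.
\end{proposition}
\begin{proof}
Suppose that $h=\partial J$ has weight at most $q$ and that $x$ is not balanced on $h$. All values are at most $\ell$, so $x(h)<2\ell$. The last assumption on the numbers $\xi_s$ gives
\begin{equation}\label{eq:small}
p\le q\ \text{ and }\ p\,\xi_s<2\ell\quad\Longrightarrow\quad p<\zeta n_s .
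\end{equation}
Let $J_s$ be the part of $J$ in level $s$, and let $P_s=z(J_s)$. Let $W_s$ count the bits of $h$ in level $s$, with each port counted $\ell$ times. Let $F_s$ be the total value of the bits of $h$ that lie in levels after $s$ or in the base. We prove by downward induction that
\begin{equation}\label{eq:ind}
P_s\le q\quad\text{and}\quad \xi_sP_s\le F_s\qquad(s_0-1\le s\le T).
\end{equation}

Let $s=T$. If $J$ includes all checks of a gadget, then the inner bits of that gadget lie in $h$, because $c$ is odd. By \eqref{eq:small}, this happens for fewer than $\zeta n_T\le n_T/4$ gadgets of level $T$. So $J_T$ omits at least $n_T/4$ checks of each half, which is a $1/(2m)$ fraction. The restriction of $h$ to the $p$th copy of $C_0$ lies in $\pi_p(J_T)+C_0^\perp$. By Lemma~\ref{lem:attach}, $h$ contains at least $2\ell|J_T|\ge2P_T$ bits of value $\xi_T/2$. This gives \eqref{eq:ind} for $T$.

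Now let $s<T$, assume \eqref{eq:ind} for $s+1$, and put $p=\min\{P_s,\zeta n_s\}$. Let $J_{s,j}$ be the set of copies of the gadget check $j$ in $J_s$. By Lemma~\ref{lem:link}, the number of gadgets of level $s+1$ whose pair is hit by $J_s$ is at least
\[(1-\eta)2r\lambda\sum_jz_j\min\{|J_{s,j}|,\zeta n_s\}\ \ge\ (1-\eta)2r\lambda\,p .\]
Each such gadget has a port that lies in an odd number of checks of $J_s$. If this port is in $h$, it contributes $\ell$ to $W_{s+1}$. If not, it lies in an odd number of the gadget's own checks in $J$. Inner bits lie in no checks outside their gadget, so by (G3) the gadget contributes at least $\ell$ to $P_{s+1}+W_{s+1}$. Therefore
\[\Gamma p\le P_{s+1}+W_{s+1}.\]
The right side is at most $(1+\ell)q\le\Gamma q$, so $p\le q$. Moreover,
\[\xi_sp\le\xi_{s+1}(P_{s+1}+W_{s+1})\le F_{s+1}+\xi_{s+1}W_{s+1}=F_s<2\ell .\]
By \eqref{eq:small} we have $p<\zeta n_s$. Hence $p=P_s$, and \eqref{eq:ind} holds for $s$.

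Since $\xi_{s_0-1}\ge2\ell>x(h)$, \eqref{eq:ind} forces $J_{s_0-1}=\emptyset$. Suppose that $J_{s_0},\dots,J_T$ are empty too. Then $h$ avoids the levels from $s_0$ on, and it restricts to a word of $C_0^\perp$ on each copy of $C_0$. Its bits of positive value all have the same value, and there is not exactly one of them. So $x$ is balanced on $h$, a contradiction.

Otherwise, let $s\ge s_0$ be minimal with $J_s\ne\emptyset$. Then $h$ avoids levels $s_0,\dots,s-1$, and on level $s$ it agrees with $\partial J_s$. By \eqref{eq:ind}, $F_s\ge\xi_sP_s\ge\xi_s$. Consider any $i\in h$ with $x_i>0$.
\begin{enumerate}
\item If $i$ lies in a later level or in the base, then $x_i\le\xi_s/2$, because $\Lambda\ge2\ell$. So $x(h)\ge F_s\ge2x_i$.
\item If $i$ is an inner bit of level $s$, then $x(h)\ge x_i+F_s\ge2x_i$.
\item If $i$ is a port of level $s$, let $a$ be the number of inner bits of $h$ in its gadget. By (G3), $x(h)\ge x_i+\xi_s(a+P_s)\ge x_i+\ell\xi_s=2x_i$.
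\end{enumerate}
Again $x$ is balanced on $h$, a contradiction.
\end{proof}

It remains to choose the numbers $\xi_s$ and the errors.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first check that $G$ is $(\epsilon,\delta)$-layered with $c_0=c-1$, for a constant $\delta>0$. The base graph is a disjoint union of expanders on $\Omega(n)$ bits each, which gives (L1). Order the head by levels, with ports before inner bits within each level. Then (G1) gives (L2). For (L3), choose a gadget that meets $S$ in the last level that meets $S$. Its checks contain no bit of $S$ outside the gadget, so (G2) applies.

Proposition~\ref{prop:layered} now yields the first two items. The rate bound follows from regularity. Both algorithms make $O(n)$ steps, and each step takes constant time because the degrees are constant.

For the third item, fix $d\le q\le n$ and put $\theta=\Lambda/\Gamma<1$. Let $s_1\ge0$ be minimal with $\zeta n_{s_1}>q$; it may exceed $T$. Define
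\[y_s=\frac{2\ell}{\zeta}\,\theta^{\max\{0,\,s-s_1\}},\qquad y=\sum_{s\ge0}y_s=\frac{2\ell}\zeta\Big(s_1+\frac1{1-\theta}\Big)=O(\log q).\]
Let $\mu=k+2\ell+bm$, and fix a constant integer $\tau\ge1$ with $\mu\theta^\tau/(1-\theta)<\frac12$. Let $s_0\ge1$ be minimal with $n_{s_0}\ge2\mu y$. Then $n_{s_0+\tau}=O(\log q)$. Since $q\le n=O(n_T)$, we have $s_0+\tau\le T$ once $T$ is large. Set
\[\xi_s=\max\{\Gamma^{s_0-s},\ y_s/n_s\}.\]

We have $\xi_{s_0}=1$. When $s$ increases by one, each of the two terms is divided by $\Lambda$ or by $\Gamma$, so $\Lambda\le\xi_s/\xi_{s+1}\le\Gamma$. For $s<s_1$ we have $\zeta n_s\xi_s\ge2\ell$, and for $s\ge s_1$ we have $\zeta n_s>q$. By Proposition~\ref{prop:pseudo}, the resulting vector $x$ is a pseudocodeword of every Tanner graph of $C$ with check degrees at most $q$.

Let $U$ consist of the bits in levels $s_0,\dots,s_0+\tau-1$. Then $|U|=O(\log q)$ and $x(U)\ge n_{s_0}$. Each level $s\ge s_0$ has total value $(k+2\ell)n_s\xi_s$, and the base has total value at most $bm\,n_T\xi_T$. Since $n_s\xi_s\le n_{s_0}\theta^{s-s_0}+y_s$, we get
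\[x([n]\setminus U)\le\mu\sum_{s=s_0+\tau}^Tn_s\xi_s\le\frac{\mu\theta^\tau}{1-\theta}\,n_{s_0}+\mu y<n_{s_0}\le x(U).\]
By Theorem~\ref{thm:cone}, LP decoding fails on $U$.
\end{proof}

\subsection{The two connecting lemmas}\label{sec:lemmas}
The first lemma is a variant of the expander-based distance amplification of Alon et al.\ \cite{ABNNR92}.

\begin{proof}[Proof of Lemma \ref{lem:link}]
Fix an integer $g\ge36r/\eta$ and take the graph on $[\nu]$ from Fact~\ref{fact:spectral}. For each vertex $v$ and each ordered $2r$-tuple of distinct neighbors of $v$, list the pair formed by the first $r$ and the last $r$ entries. Each vertex gives $\lambda=g!/(g-2r)!$ pairs, and each element occurs in $g\cdot\frac{2r}g\lambda=2r\lambda$ pairs. Put $\zeta=\eta/(8r^2\lambda)$.

Let $a_v$ be the number of neighbors of $v$ in $J$. The eigenvalue bound gives $\sum_va_v^2\le g^2|J|^2/\nu+9g|J|$. A tuple with $X$ entries in $J$ is hit if $X=1$, and the indicator of $X=1$ is at least $X-X(X-1)$. So the number of pairs hit is at least
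\[2r\lambda|J|-\lambda\frac{2r(2r-1)}{g(g-1)}\sum_va_v(a_v-1)\ \ge\ 2r\lambda|J|\Big(1-\frac{2r|J|}\nu-\frac{18r}g\Big).\]
If $|J|\le\eta\nu/(4r)$, this is at least $(1-\eta)2r\lambda|J|$.

If $J$ is larger, observe that every $v$ with $a_v\ge1$ gives a pair that is hit. When $a_v\ge r$, take $A_1\subseteq J$ and recall that $r$ is odd. Otherwise take $A_1$ with exactly one element of $J$. By regularity, the number of such $v$ is at least $|J|>\eta\nu/(4r)=2r\lambda\zeta\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:attach}]
Let $\nu=M/2$, and let $Y_1,Y_2$ be the halves. Choose a set $I$ of $\nu$ coordinates such that $C_0$ projects onto $\F_2^I$. No nonzero word of $C_0^\perp$ is contained in $I$. Let $\pi$ map $Y_2$ onto $[M]\setminus I$ in a fixed way, and map $Y_1$ onto $I$ uniformly at random. Fix $0<\kappa\le\frac14$ with $\kappa\ln(2e/\kappa)\le\sigma/4$.

Consider a set $J$ with $j=|J\cap Y_1|\ge|J\cap Y_2|$ and $1\le j\le(1-\sigma)\nu$. Put $y=\nu/j$, so that $y\ge e^\sigma$. For each vector $f$, at most one value of $\pi(J\cap Y_1)$ satisfies $\pi(J)+f\in C_0^\perp$. Counting the vectors $f$ of weight at most $\kappa j$ gives
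\[\Pr\big[\Delta(\pi(J),C_0^\perp)\le\kappa j\big]\le\frac{(2ey/\kappa)^{\kappa j}}{\binom\nu j}\le\frac{y^{j/2}}{y^{j}}=y^{-j/2}.\]
For a given $j$ there are at most $(ey)^{2j}\le y^{2j+2j/\sigma}$ such sets $J$.

Take $\lceil8+4/\sigma\rceil$ independent copies of $\pi$. The probability that the event above occurs for some $J$ in all copies is at most $\sum_{1\le j\le(1-\sigma)\nu}(j/\nu)^{2j}$. Each term tends to $0$ as $\nu\to\infty$ and is at most $(1-\sigma)^{2j}$, so the sum tends to $0$. Fix a successful choice, and do the same with $Y_1$ and $Y_2$ exchanged. Every $J$ allowed in the lemma now has $\Delta(\pi(J),C_0^\perp)\ge\kappa|J|/2$ for one of the chosen bijections. Finally, repeat each bijection $\lceil2D/\kappa\rceil$ times.
\end{proof}

\section{Proof of Proposition \ref{prop:log}}\label{sec:prooflog}
We find dual words that are orthogonal on a given bit, in the sense of Massey \cite{Mas63}.

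\begin{proof}
Let $t=\lfloor\log_{cd}\min\{q,\Delta(C)\}\rfloor$. Fix a bit $i$, and let $S_p$ be the set of bits at distance exactly $2p$ from $i$ in the given graph. Then $|S_0\cup\dots\cup S_p|\le(cd)^p$.

Let $1\le p\le t$, and take a codeword that vanishes on $S_p$. Its part inside $S_0\cup\dots\cup S_{p-1}$ satisfies every check and has weight less than $\Delta(C)$, so it is zero. Thus every codeword that vanishes on $S_p$ vanishes at $i$. By duality there is $h_p\in C^\perp$ with $i\in h_p\subseteq\{i\}\cup S_p$. In particular, $|h_p|\le q$.

Now use all nonzero dual words of weight at most $q$ as checks. They span $C^\perp$ because $q\ge d$. A pseudocodeword $x$ is balanced on each $h_p$, so $x(S_p)\ge x_i$ and hence $x([n])\ge(t+1)x_i$. This holds for every $i$. If $x\ne0$ and $|U|\le t/2$, then $x(U)<x([n])/2$, and Theorem~\ref{thm:cone} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:heavy}}\label{sec:proofheavy}
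Here the head has constant size. The pseudocodeword is large on the head and uniformly small on the live base bits, like those of \cite{ZSF12}.

\begin{proof}
Choose an even $u\ge10$ with $\frac{2u-3}{3u-1}\ge\epsilon$, and put $c=3u-1$ and $c_0=2u-1$. The head is $[m]$, where $m>u(u+1)$ is a large even constant. Create a check $\{i,i'\}$ for all head bits with $0<i'-i\le u$. Raise the degree of each head bit to $c$ with \emph{heavy} checks, each containing that bit and no other head bit. The number of heavy checks is
\[M=cm-2\Big(um-\frac{u(u+1)}2\Big)=(u-1)m+u(u+1).\]
It is even and less than $um$. Fix $\rho$ with $1/m<\rho<u/M$.

The base is a $(c_0,d)$-regular graph on $\nu$ bits from Fact~\ref{fact:lossless}, where $d$ is a large constant. Let $C_0$ be its code. Add each base bit, independently, to a uniformly random set of $u$ heavy checks. All bits now have degree $c$. The resulting code $C$ has rate at least $1-c_0/d-o(1)\ge\rho_0$.

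Each head bit is the first head bit of at least $c-u>c/2$ checks, and $c-u\ge\epsilon c$. This gives (L2). Applied to the last bit of a set $S$, it also gives (L3). Fact~\ref{fact:lossless} gives (L1). So Proposition~\ref{prop:layered} proves the claims about expansion and the two combinatorial decoders, for every outcome of the random choices.

Call a set $J$ of heavy checks \emph{proper} if $0<|J|<M$. We claim that a random $u$-set meets a proper $J$ in each parity with probability at least $u/M$. Since $u$ is even, we may replace $J$ by its complement and assume that $j=|J|\le M/2$. The intersection is empty with probability at least $2^{-u}-o(1)$ as $M\to\infty$. It has size one with probability $j\binom{M-j}{u-1}/\binom Mu$. This expression is log-concave in $j$. It equals $u/M$ at $j=1$ and tends to $u2^{-u}$ at $j=M/2$. The claim follows when $m$ is large enough.

Let $v_J$ be the restriction of $\partial J$ to the base. For a proper $J$ and a fixed $f\in C_0^\perp$, the coordinates of $v_J+f$ are independent, and each equals $1$ with probability at least $u/M$. By Hoeffding's inequality, the probability that some proper $J$ has $\Delta(v_J,C_0^\perp)<\rho\nu$ is at most
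\[2^M\,2^{c_0\nu/d}\,e^{-2(u/M-\rho)^2\nu}.\]
This is less than $1$ when $d$ and then $\nu$ are large. Fix an outcome with no such $J$, and assume $\rho\nu\ge2$.

Let $x$ equal $1$ on the head, $1/(\rho\nu)$ on the live coordinates of $C_0$, and $0$ elsewhere. Write any $h\in C^\perp$ as a sum of checks, and let $J$ be the set of heavy checks used.
\begin{enumerate}
\item If $J$ is proper, then $h$ contains at least $\rho\nu$ live coordinates of $C_0$. Their total value is at least $1$, so $x$ is balanced on $h$.
\item Otherwise $|J|\in\{0,M\}$ is even, so $h$ has an even number of head bits. Also $v_J=0$, because $u$ is even. The base part of $h$ then lies in $C_0^\perp$, so it does not contain exactly one live coordinate. Again $x$ is balanced on $h$.
\end{enumerate}
Thus $x$ is a pseudocodeword of every Tanner graph of $C$. The head has total value $m$, and the base has total value at most $1/\rho<m$. By Theorem~\ref{thm:cone}, LP decoding fails when the $m$ head bits are corrupted.
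\end{proof}

\end{document}
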